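# Timely Information on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Schoenebeck, Yu and Yu showed that paying each agent the marginal value of his report buys truthful and timely information at the socially optimal symmetric effort. Their principal has no budget. We determine how much welfare a budget costs in their model, with conditionally i.i.d. signals, $d$ outcomes, and scores in $[0,1]$.

Let the expected total payment be limited to $\beta\ln d$, where $0<\beta\le1$. For $d\to\infty$ and at least $\ln^2d$ agents, we construct instances on which every equilibrium within this budget loses at least $(1-\sqrt\beta)^2-o(1)$ welfare. This holds for every mechanism that never charges a silent agent, even if the principal knows the instance. Conversely, for all $d$ and any number of agents, we give a randomized market with a truthful and timely equilibrium that meets the budget and loses at most $(1-\sqrt\beta)^2$. The market needs to know neither the signal distributions nor the costs. For deterministic contracts, symmetric pure efforts and concave returns to effort, the corresponding worst-case loss is $1-\beta+\beta\ln\beta$.

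## 1 Introduction

A forecast is useful only if someone has paid to collect the information behind it. The sponsor of a prediction market therefore needs to know both how good the forecast will be and how much she will spend.

A traditional market scoring rule settles the second question, because its payments telescope [12]. However, Schoenebeck, Yu and Yu [20] showed that traders may dissipate its whole value by racing to be first. They proposed the Fair Prediction Market (FPM) and the Marginal Value Prediction (MVP) market, which pay each agent the value that would be lost without his report. Both have an equilibrium that maximizes welfare among symmetric profiles.

These payments do not telescope. Suppose investigators each rule out a few suspects, until one remains. Many of their reports may be indispensable, and each such report earns a large share of the value of solving the case. The simulations in [20] show a high profit for the principal when signals are perfect substitutes, but there is no general bound on what she pays. It is also unclear what she should do if she cannot afford it.

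### 1.1 Our Contribution

We ask how far these markets can be improved: how much welfare can be guaranteed with a given subsidy?

We normalize scores to $[0,1]$, measure welfare loss additively, and limit the *expected* total payment to $\beta\ln d$, where $d$ is the number of outcomes. All results hold in both the single-batch and the sequential model of [20]. Table 1 summarizes them.

**Lower bound.** We give instances on which the loss is at least $(1-\sqrt\beta)^2-o(1)$, for large $d$ and $n\ge\ln^2d$ agents (Theorem 3.1). The principal may know the instance, randomize, and treat agents differently, but she may not charge an agent who stays silent. On a related instance, a principal who must break even obtains welfare $O(1/\ln d)$, although $1-O(1/\ln d)$ is feasible.

**Matching markets.** We run the MVP market with the scoring rule of a fictitious risk-averse principal. This *Damped Market* has an equilibrium within the budget that loses at most $1-\beta+\beta\ln\beta$ (Theorem 4.1). Drawing the degree of risk aversion from a public lottery lowers the loss to $(1-\sqrt\beta)^2$ (Theorem 5.1). As in [20], we guarantee a good equilibrium, not that all equilibria are good.

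At $\beta=1$ our market is the MVP market itself. Its worst-case subsidy is thus asymptotically the least possible for a socially optimal mechanism that never charges silent agents. Yet half of that subsidy can be saved at a loss below $0.086$.

| Mechanisms | Worst-case loss | $\beta=\frac14$ | $\beta=\frac12$ | $\beta=\frac34$ |
|---|---|---|---|---|
| MVP with payments scaled by $\beta$ | $1-\beta$ | 0.750 | 0.500 | 0.250 |
| Best with symmetric, non-random effort | $1-\beta+\beta\ln\beta$ | 0.403 | 0.153 | 0.034 |
| Best overall | $(1-\sqrt\beta)^2$ | 0.250 | 0.086 | 0.018 |

*Table 1: Loss against the symmetric optimum on concave instances, as $d\to\infty$ with $n\ge\ln^2d$, for mechanisms that never charge silent agents. The last row also holds against the unrestricted optimum.*

### 1.2 Related Works

The model and the marginal-value payments are from [20]. Conitzer [9] also studies rewards based on marginal information, and Bergemann and Välimäki [6] study efficient information acquisition under VCG payments. For the logarithmic score, conditionally independent signals are substitutes [7], which bounds the expected sum of marginal values by $\ln d$. Substitutability already fails for the quadratic score [8], and we do not assume it.

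The conflict between efficiency and budget balance in teams goes back to Holmström [14]. Our Lemma 3.3 uses the standard rent calculation for hidden actions (compare [3]). The closest work on budgets is by Feldman, Gal-Tzur, Ponitka and Schlesinger [10]; see also [1]. They bound the multiplicative loss from a smaller budget, for a known instance with binary actions and complement-free rewards. Here efforts are continuous, signals may be complements, and our markets do not know the instance. We know of no earlier work that determines the trade-off in Table 1.

Le Cam [15], Helgeland [13] and Mammen [16] bound the value of additional observations, a question revived as sample amplification [2]. In finite-dimensional models, the $k$-th observation is worth $O(1/k)$ [13, 16]. We borrow Helgeland's device of replacing an observation by a synthetic one. Our Lemma 4.3 gives a multiplicative, weighted bound with a sharp constant, and its proof uses Han's inequality [11]. Lemma 4.4 is akin to Barron and Cover's bound on the value of information to a logarithmic investor [4].

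We also use the construction of scoring rules from decision problems [19], potential games [18], and the envelope theorem [17]. Randomizing prices to reduce regret appears in [5].

### 1.3 Outline

Section 2 gives the model. Section 3 proves the lower bounds. Sections 4 and 5 give the deterministic and the randomized market. Section 6 compares them with simply scaling down the payments.

## 2 Preliminaries

There is a principal (she) and $n$ risk-neutral agents (he). The outcome $Y$ lies in a set $\mathcal Y$ of size $d\ge2$ and has prior $\pi$.

### 2.1 Information Structure

Given $Y=y$, the signals $X_1,\dots,X_n$ are i.i.d. with law $P_y$ on a finite set $\mathcal X$. Agent $i$ chooses a hidden effort $c_i\ge0$ once, at the start. His signal arrives at a time $T_i$ with c.d.f. $F_{c_i}(t)$. Given the efforts, arrival times are independent of each other, of $Y$, and of the signals. Let $K(t)$ be the number of signals that have arrived by time $t$.

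We assume that $F_c(t)$ is continuous in $c$. An instance is **concave** if $F_c(t)$ is also concave in $c$, as in [20]. The single-batch model is the case in which a signal arrives at time $0$ with probability $F(c)$ and otherwise never, and all reports are due at time $0$.

A scoring rule $R$ is **proper** if $\sum_yp_yR(p',y)$ is maximized at $p'=p$, and **strictly proper** if this maximizer is unique. Write
$$v_k(R)=\mathbb E\,R\big(\Pr[Y=\cdot\mid X_1,\dots,X_k],\,Y\big).$$
For proper $R$, this is the best expected score obtainable from $k$ signals, so it is nondecreasing in $k$.

### 2.2 The Mechanism Design Problem

The principal maintains a forecast $p(t)$, whose expected value is
$$V=\mathbb E\int_0^\infty S(p(t),Y)\,h(t)\,dt.$$
Here $S$ is strictly proper with values in $[0,1]$, and $h>0$ satisfies $\int h=1$. Agent $i$ receives a reward $r_i$ and has utility $r_i-c_i$. The **subsidy** and the **social welfare** are
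$$\mathrm{Pay}=\mathbb E\sum_ir_i,\qquad W=V-\mathbb E\sum_ic_i.$$
Both expectations include any randomness of the mechanism.

Let $W(\mathbf c)$ be the welfare when the efforts are $\mathbf c$ and $p(t)$ is the posterior given all signals that have arrived. Let $W^*$ be its maximum, and $W^*_{\rm sym}$ its maximum over symmetric profiles. The benchmark of [20] is $W^*_{\rm sym}$.

A **mechanism** has three stages.

1. The principal may toss coins and send public or private messages, for example to announce a contract.
2. Agents choose efforts. Each may then send one report, with any content and at any time. A signal that arrives at time $0$ is seen before reporting begins. The principal updates $p(t)$ and may disclose what she has received.
3. The outcome is revealed. She pays bounded rewards that may depend on everything she has seen.

A mechanism is **open** if an agent who never reports is never charged. Traditional prediction markets, FPM and MVP are all open. A lower bound needs some such condition: a principal who knows the instance could otherwise recover the agents' entire surplus through entry fees.

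Equilibrium means Bayes–Nash equilibrium. It is **truthful and timely** if every agent reports his likelihood vector $(P_y(X_i))_y$ at time $T_i$.

### 2.3 Marginal-Value Markets

For a proper rule $R$ with values in $[0,1]$, the market $\mathrm{MVP}(R)$ works as follows. The forecast $p(t)$ is the normalized product of $\pi$ and the likelihood vectors reported by time $t$. If the product vanishes, we set $p(t)=\pi$. The forecast $p^{-i}(t)$ is defined in the same way without agent $i$'s report. The rewards are
$$r_i=\int_0^\infty\big(R(p(t),Y)-R(p^{-i}(t),Y)\big)h(t)\,dt.$$
For $R=S$ this is the MVP market, or FPM in the single-batch model. Define
$$\Phi_R(\mathbf c)=\int_0^\infty\mathbb E\big[v_{K(t)}(R)\big]h(t)\,dt-\sum_ic_i,$$
so that $\Phi_S(\mathbf c)=W(\mathbf c)$. The following is essentially the analysis of [20]. We prove it in Appendix A.

**Proposition 2.1.** *The function $\Phi_R$ has a maximizer. Every maximizer, with truthful and timely reporting, is an equilibrium of $\mathrm{MVP}(R)$. On concave instances, the same holds for maximizers over symmetric profiles. Under truthful and timely reporting,*
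$$\mathrm{Pay}=\int_0^\infty\sum_{k=1}^n\Pr[K(t)=k]\;k\big(v_k(R)-v_{k-1}(R)\big)\,h(t)\,dt.\tag{1}$$

## 3 Limitations of Budgeted Mechanisms

In this section, $\delta=1/\ln d$ and $\xi=\ln\ln d/\ln d$. Constants in $O(\cdot)$ are absolute.

**Theorem 3.1.** *Let $d$ be sufficiently large, $n\ge\ln^2d$, and $0<\beta\le1$. Consider the single-batch model, or the sequential model with any $h$. For each statement below, there is an instance with $\partial^2F_c(t)/\partial c^2<0$ on which it holds in every equilibrium of every open mechanism.*

*(a) If $\mathrm{Pay}\le\beta\ln d$, then $W^*_{\rm sym}-W\ge(1-\sqrt\beta)^2-O(\xi)$.*

*(b) If $\mathrm{Pay}\le\beta\ln d$ and all agents invest the same non-random effort, then $W^*_{\rm sym}-W\ge1-\beta+\beta\ln\beta-O(\xi)$.*

*(c) $W^*_{\rm sym}\ge1-O(\delta)$, but if $\mathrm{Pay}\le V$, then $W\le O(\delta)$.*

The instance is chosen before the mechanism, so the principal may know it completely.

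### 3.1 The Shortlist Instance

Let $L=\lceil\ln^2d\rceil$, $\theta=(L/d)^{1/n}$ and $\Lambda=n(1-\theta)$. From $x-x^2/2\le1-e^{-x}\le x$ and $n\ge\ln^2d$, we get $\ln(d/L)-\frac12\le\Lambda\le\ln(d/L)$. Hence
$$\Lambda=(1-O(\xi))\ln d.$$
Fix $\varepsilon\in(0,1)$ small enough that $(n+2)\varepsilon+\varepsilon\ln(1/\varepsilon)\le\delta/2$.

**Signals.** The outcome is uniform. A signal is a subset of $\mathcal Y$ that contains $Y$, and contains each other outcome independently with probability $\theta$.

**Value.** The principal wants a shortlist of $L$ outcomes that contains $Y$. Let $S^0(p,y)$ be $1$ if $y$ is among the $L$ most likely outcomes under $p$, with ties broken in a fixed order, and $0$ otherwise. This rule is proper. We use the strictly proper rule
$$S(p,y)=(1-\varepsilon)S^0(p,y)+\varepsilon\big(1-\tfrac12\|p-e_y\|_2^2\big)\in[0,1],$$
where $e_y$ is the point mass at $y$.

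**Effort.** Let $\psi\ge0$ be a smooth nondecreasing function on $[0,1]$, to be chosen later. Put
$$C(q)=\int_0^q\psi(x)\,dx+\varepsilon\ln\frac1{1-q},\qquad0\le q<1,$$
and let $F:[0,\infty)\to[0,1)$ be the inverse of $C/n$. Since $C',C''>0$, we have $F''<0$.

An agent who invests $c$ is *fast* with probability $F(c)$, and then gets his signal at time $0$. Otherwise he is *slow*. In the single-batch model a slow agent gets nothing. In the sequential model he waits an exponential time, so $F_c(t)=1-(1-F(c))e^{-\eta t}$. We choose $\eta>0$ so small that $n\int(1-e^{-\eta t})h(t)\,dt\le\varepsilon$.

Finally, let
$$g(q)=\big(\theta+(1-\theta)q\big)^n\le e^{-\Lambda(1-q)}.$$

### 3.2 Intuition and Proof

If everyone is fast with probability $q$, the value is about $g(q)$. Most of it therefore comes from the last $O(1/\Lambda)$ fraction of the signals. Effort is hidden, so the price that attracts these last signals must be paid for all of them.

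**Lemma 3.2 (Value).** *We have $v_k(S)\le\theta^{n-k}+\varepsilon$ for $0\le k\le n$, and $W^*_{\rm sym}\ge1-\int_0^1\psi-\delta$.*

**Lemma 3.3 (Rent).** *Fix an equilibrium of an open mechanism. Let $q_i=F(c_i)$, and let $q=q_I$ for an independent, uniformly random agent $I$. Then*
$$V\le\mathbb E\,g(q)+\delta,\qquad\mathbb E\sum_ic_i\ge\mathbb E\int_0^q\psi,\qquad\mathrm{Pay}\ge\mathbb E[q\,\psi(q)].$$

*Proof of Theorem 3.1.* For (a) and (c), take $\psi=\gamma g'$ with $0<\gamma\le1$, and write $\bar g=\mathbb E\,g(q)$. We have $g'\ge\Lambda g$, and $\Lambda(1-q)g(q)\le1$ because $xe^{-x}\le1$. Thus $qg'(q)\ge\Lambda g(q)-1$. Also, $g(0)=L/d\le\delta$ for large $d$.

The lemmas now give $W^*_{\rm sym}\ge1-\gamma-\delta$ and $W\le(1-\gamma)\bar g+2\delta$. Consequently,
$$W^*_{\rm sym}-W\ge(1-\gamma)(1-\bar g)-3\delta,\qquad\mathrm{Pay}\ge\gamma(\Lambda\bar g-1).\tag{2}$$

For (a), let $\gamma=\sqrt\beta$. The budget forces $\bar g\le(\sqrt\beta\ln d+1)/\Lambda=\sqrt\beta+O(\xi)$. The first inequality in (2) gives the claim.

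For (c), let $\gamma=2/\Lambda$, so that $W^*_{\rm sym}\ge1-O(\delta)$. If $\mathrm{Pay}\le V$, then $2\bar g-2/\Lambda\le\bar g+\delta$. Hence $W\le\bar g+\delta=O(\delta)$.

For (b), first suppose $\beta\ge\delta$. Let $q_0=1-\ln(1/\beta)/\Lambda=1-O(\xi)$. Choose $\psi$ to be $0$ on $[0,q_0-\delta^2]$ and $(\beta\ln d+1)/q_0$ on $[q_0,1]$. Then
$$\int_0^1\psi\le\frac{\beta\ln d+1}{q_0}\left(\frac{\ln(1/\beta)}\Lambda+\delta^2\right)=\beta\ln\frac1\beta+O(\xi).$$
Here $q$ is not random, and $q\ge q_0$ would imply $\mathrm{Pay}>\beta\ln d$. So $q<q_0$, and $W\le g(q_0)+\delta\le\beta+\delta$. Lemma 3.2 gives the claim.

If $\beta<\delta$, use the instance for $\beta=\delta$, on which the loss is already $1-O(\xi)$. ∎

*Proof of Lemma 3.2.* After $k$ signals, the posterior is uniform on their intersection. Its size $N$ is distributed as $1+\mathrm{Bin}(d-1,\theta^k)$. Let $J\sim\mathrm{Bin}(d,\theta^k)$. Then $\Pr[N=j]=j\Pr[J=j]/(d\theta^k)$, so
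$$v_k(S^0)=\mathbb E\min\{1,L/N\}=\frac{\mathbb E\min\{J,L\}}{d\theta^k}\le\frac L{d\theta^k}=\theta^{n-k}.$$
For $k=n$, the variable $J$ has mean $L$ and variance at most $L$. Therefore
$$v_n(S^0)=1-\frac{\mathbb E|J-L|}{2L}\ge1-\frac1{2\sqrt L}\ge1-\frac\delta2.$$
Replacing $S^0$ by $S$ changes each $v_k$ by at most $\varepsilon$.

Now let everyone be fast with probability $1-\varepsilon$. The value is at least $1-\delta/2-(n+1)\varepsilon$. The total effort is $C(1-\varepsilon)\le\int_0^1\psi+\varepsilon\ln(1/\varepsilon)$. The choice of $\varepsilon$ gives the bound on $W^*_{\rm sym}$. ∎

*Proof of Lemma 3.3.* Condition on all coins, efforts and arrival times. These are jointly independent of $Y$ and the signals. The forecast $p(t)$ is then a function of the $K(t)$ signals that have arrived, so its expected score is at most $v_{K(t)}(S)$.

By the choice of $\eta$, slow signals add at most $\varepsilon$ to $V$. Lemma 3.2 and the AM–GM inequality give
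$$V\le\mathbb E\,\theta^{\,n-K(0)}+2\varepsilon=\mathbb E\prod_i\big(\theta+(1-\theta)q_i\big)+2\varepsilon\le\mathbb E\,g(q)+\delta.$$
The second claim holds because $c_i=C(q_i)/n$.

For the third, condition on the messages agent $i$ receives in stage 1, and on the effort and reporting plan he then chooses. Almost surely, this choice is a best response. Let $\bar r_1$ and $\bar r_0$ be his expected rewards under this plan when he is fast and slow, respectively.

He is slow with probability $1-q_i>0$. He learns this before reporting, and can then secure a nonnegative reward by staying silent. Hence $\bar r_0\ge0$.

He can also secretly change his probability of being fast to any $x\in[0,1)$ and keep his reporting plan. This gives utility $x\bar r_1+(1-x)\bar r_0-C(x)/n$. If $q_i>0$, optimality requires $\bar r_1-\bar r_0=C'(q_i)/n$. Whether or not $q_i>0$, his expected reward is therefore
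$$\bar r_0+q_iC'(q_i)/n\ge q_i\psi(q_i)/n.$$
Take expectations and sum over $i$. ∎

## 4 Deterministic Contracts

By (1), the subsidy is large only when the expected score rises steeply with the number of signals. We want to flatten these steep parts and change little else. The difficulty is that the principal does not know the laws $P_y$, so she does not know where the steep parts are.

### 4.1 Mechanism and Theorem

For $0<b\le1$, define the utility function
$$\phi_b(s)=\begin{cases}s,&0\le s\le b,\\ b+b\ln(s/b),&b<s\le1.\end{cases}$$
It is concave and continuously differentiable, with $\phi_b'(s)=\min\{1,b/s\}\in[b,1]$. Direct minimization shows that
$$\phi_b(s)=\min_{0<u\le1}\{us-b\ln u\},\quad\text{with the minimum at }u=\phi_b'(s).\tag{3}$$
Since $s-\phi_b(s)$ is nondecreasing,
$$0\le s-\phi_b(s)\le\rho(b):=1-b+b\ln b.\tag{4}$$

Let $\mathcal A\subseteq[0,1]^{\mathcal Y}$ be the closed convex hull of the score vectors $S(p,\cdot)$. By properness,
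$$G(p):=\sum_yp_yS(p,y)=\max_{a\in\mathcal A}\sum_yp_ya_y.\tag{5}$$

> **Mechanism 1: Damped Market with parameter $b$**
>
> 1. For each forecast $p$, let $a^b(p)$ maximize $\sum_yp_y\phi_b(a_y)$ over $a\in\mathcal A$. Break ties lexicographically, except that $a^1(p)=S(p,\cdot)$.
> 2. Define $S_b(p,y)=\phi_b\big(a^b_y(p)\big)$.
> 3. Run $\mathrm{MVP}(S_b)$.

The rule $S_b$ depends only on $S$ and $b$. It is used only for payments, and welfare is still measured by $S$.

For intuition, apply the construction to the shortlist rule $S^0$, with a posterior that is uniform on $N\ge L$ outcomes. The expected damped score is $\phi_b(L/N)$. It equals the original score while $N\ge L/b$. For smaller $N$, it is $b$ times the expected logarithmic score, plus a constant.

**Theorem 4.1.** *Let $0<\beta\le1$. On every instance, Mechanism 1 with $b=\beta$ has a truthful and timely equilibrium with non-random efforts such that*
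$$\mathrm{Pay}\le\beta\ln d,\qquad W\ge W^*-(1-\beta+\beta\ln\beta).$$
*On concave instances it has such an equilibrium that is symmetric, with $W^*_{\rm sym}$ in place of $W^*$.*

### 4.2 Proof

We use three lemmas. The second is the main step, and serves to prove the third. For $x\in\mathcal X^k$, let $x_{-i}$ be $x$ without its $i$-th entry, and let $x_{<i}=(x_1,\dots,x_{i-1})$. Write $X=(X_1,\dots,X_k)$.

**Lemma 4.2 (Properness).** *The rule $S_b$ is strictly proper, and $v_k(S)-\rho(b)\le v_k(S_b)\le v_k(S)$ for all $k$.*

**Lemma 4.3 (Removing a signal).** *Let $k\ge1$. Let $a:\mathcal X^k\to\mathcal A$ and $w:\mathcal Y\times\mathcal X^{k-1}\to(0,\infty)$ be invariant under permutations of the signals. Put $\bar w(y,x)=\prod_{i=1}^kw(y,x_{-i})^{1/k}$. Then some $a':\mathcal X^{k-1}\to\mathcal A$ satisfies*
$$\mathbb E\big[w(Y,X_{<k})\,a'_Y(X_{<k})\big]\ge d^{-1/k}\,\mathbb E\big[\bar w(Y,X)\,a_Y(X)\big].$$

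**Lemma 4.4 (Subsidy).** *For all $k\ge1$, $\;k\big(v_k(S_b)-v_{k-1}(S_b)\big)\le b\ln d$.*

*Proof of Theorem 4.1.* Let $\mathbf c$ maximize $\Phi_{S_\beta}$. By Proposition 2.1, it gives a truthful and timely equilibrium. Equation (1) and Lemma 4.4 bound the subsidy by $\beta\ln d$. If $\mathbf c^*$ maximizes welfare, then Lemma 4.2 gives
$$W(\mathbf c)\ge\Phi_{S_\beta}(\mathbf c)\ge\Phi_{S_\beta}(\mathbf c^*)\ge W(\mathbf c^*)-\rho(\beta).$$
For the symmetric statement, take both maxima over symmetric profiles. ∎

*Proof of Lemma 4.2.* Properness follows from the definition of $a^b$. The bounds on $v_k$ follow from (4) and (5).

For strictness, suppose $a=a^b(p')$ is also optimal for $p$. Let $z$ and $z'$ be the probability vectors proportional to $(p_y\phi_b'(a_y))_y$ and $(p'_y\phi_b'(a_y))_y$. The first-order conditions on the convex set $\mathcal A$ give $G(z)=\langle z,a\rangle$ and $G(z')=\langle z',a\rangle$. By (5),
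$$G\big((z+z')/2\big)\ge\big(G(z)+G(z')\big)/2.$$
Since $S$ is strictly proper, $G$ is strictly convex, so $z=z'$. Since $\phi_b'>0$, it follows that $p=p'$. ∎

*Proof of Lemma 4.3.* Let $Z=\mathbb E[\bar w(Y,X)a_Y(X)]$. We may assume $Z>0$. Tilt the joint law by the weighted payoff:
$$Q(y,x)=\frac1Z\,\pi_y\,\bar w(y,x)\,a_y(x)\prod_{i=1}^kP_y(x_i).$$
This distribution is invariant under permutations of $x$. We fill in the missing signal according to $Q$, by setting
$$a'(x_{<k})=\sum_{x_k}Q(x_k\mid x_{<k})\,a(x)\in\mathcal A.$$
If $Q(x_{<k})=0$, any conditional law may be used.

Expand the left side of the lemma as a sum over $(y,x)$. All terms are nonnegative, so we may drop those with $Q(y,x)=0$. This gives
$$\mathbb E\big[w(Y,X_{<k})a'_Y(X_{<k})\big]\ge Z\;\mathbb E_Q\left[\frac{w(Y,X_{<k})}{\bar w(Y,X)}\cdot\frac{Q(X_k\mid X_{<k})}{P_Y(X_k)}\right].$$
By Jensen's inequality, it suffices to show that the logarithm of the bracket has $Q$-expectation at least $-(\ln d)/k$.

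The first factor contributes $0$, because $\mathbb E_Q\ln w(Y,X_{-i})$ is the same for every $i$. Let $H$ denote entropy under $Q$, in nats. By Gibbs' inequality, the second factor contributes
$$-H(X_k\mid X_{<k})-\mathbb E_Q\ln P_Y(X_k)\ge H(X_k\mid Y)-H(X_k\mid X_{<k}).$$
Finally, by symmetry and because conditioning reduces entropy,
$$kH(X_k\mid X_{<k})\le\sum_{i=1}^kH(X_i\mid X_{<i})=H(X)\le H(Y)+H(X\mid Y)\le\ln d+kH(X_k\mid Y).$$
So the second factor contributes at least $-(\ln d)/k$. ∎

*Proof of Lemma 4.4.* Let $a(x)$ and $\hat a(x_{<k})$ be $a^b$ evaluated at the posteriors given $x$ and $x_{<k}$. For tuples of probability zero, use $\pi$ as the posterior. Put
$$w(y,x_{<k})=\phi_b'\big(\hat a_y(x_{<k})\big)\in[b,1].$$
Both $a$ and $w$ are symmetric in the signals. Let $a'$ be given by Lemma 4.3.

By the first-order condition, $\hat a(x_{<k})$ maximizes the linear function $\alpha\mapsto\sum_y\Pr[y\mid x_{<k}]\,w(y,x_{<k})\,\alpha_y$ on $\mathcal A$. Suppressing arguments,
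$$\mathbb E[w\,\hat a_Y]\ge\mathbb E[w\,a'_Y]\ge d^{-1/k}\,\mathbb E[\bar w\,a_Y].$$
Apply (3) with $u=d^{-1/k}\bar w\le1$. Since $\mathbb E\ln\bar w=\mathbb E\ln w$ by symmetry,
$$\begin{aligned}v_k(S_b)=\mathbb E\,\phi_b(a_Y)&\le d^{-1/k}\,\mathbb E[\bar w\,a_Y]-b\,\mathbb E\ln\bar w+\frac{b\ln d}k\\&\le\mathbb E[w\,\hat a_Y-b\ln w]+\frac{b\ln d}k.\end{aligned}$$
By the equality case of (3), the last expectation is $\mathbb E\,\phi_b(\hat a_Y)=v_{k-1}(S_b)$. ∎

## 5 Randomized Contracts

Theorem 3.1(b) shows that Mechanism 1 is asymptotically optimal when effort is symmetric and non-random. The hard instance there has a marginal cost just above what the budget can pay. A lottery over $b$ protects against such instances.

### 5.1 Mechanism and Theorem

> **Mechanism 2: Randomly Damped Market with parameter $\beta$**
>
> 1. Let $\sigma=\sqrt\beta$. Draw $b\in(0,\sigma]$ with c.d.f. $\Gamma(b)=(b/\sigma)^{\sigma/(1-\sigma)}$. If $\beta=1$, take $b=1$.
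> 2. Announce $b$ before efforts are chosen.
> 3. Run Mechanism 1 with parameter $b$.

**Theorem 5.1.** *Let $0<\beta\le1$. On every instance, Mechanism 2 has a truthful and timely equilibrium such that*
$$\mathrm{Pay}\le\beta\ln d,\qquad W\ge W^*-(1-\sqrt\beta)^2.$$
*On concave instances it has such an equilibrium that is symmetric, with $W^*_{\rm sym}$ in place of $W^*$.*

The mechanism is open, so this matches Theorem 3.1(a).

### 5.2 Intuition and Proof

Let $M(b)=\max_{\mathbf c}\Phi_{S_b}(\mathbf c)\in[0,1]$. Let $\mathbf c_b$ be the lexicographically smallest maximizer, which is a measurable choice. For the symmetric statement, take all maxima over symmetric profiles; nothing else changes.

Theorem 4.1 used only $W(\mathbf c_b)\ge M(b)$. But $M$ can rise quickly only where damping removes a lot of value, and there the true welfare is well above $M$. So one instance cannot be worst for all $b$.

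Assume $\beta<1$, and put $\mu=(1-\sigma)/\sigma$.

**Lemma 5.2 (Envelope).** *The function $M$ is locally Lipschitz on $(0,1]$, and for almost every $b$,*
$$W(\mathbf c_b)\ge M(b)+\mu bM'(b)+b\left(\mu+\frac{\ln\sigma}\sigma\right).$$

*Proof of Theorem 5.1.* The case $\beta=1$ is Theorem 4.1. Otherwise, let the agents invest $\mathbf c_b$ when $b$ is announced, and report truthfully and on time. This is an equilibrium by Proposition 2.1.

We have $\mathbb E\,b=\sigma/(1+\mu)=\sigma^2$. By (1) and Lemma 4.4, $\mathrm{Pay}\le\beta\ln d$.

The lottery satisfies $\mu b\,\Gamma'(b)=\Gamma(b)$. Hence $(M+\mu bM')\Gamma'=(M\Gamma)'$ almost everywhere. Integrate Lemma 5.2 against $\Gamma'$ on $[x,\sigma]$, and let $x\to0$. Since $M$ is bounded and $\Gamma(x)\to0$,
$$W\ge M(\sigma)+\sigma^2\left(\mu+\frac{\ln\sigma}\sigma\right)=M(\sigma)+\sigma(1-\sigma)+\sigma\ln\sigma.$$
By Lemma 4.2, $M(\sigma)\ge W^*-(1-\sigma+\sigma\ln\sigma)$. Therefore $W\ge W^*-(1-\sigma)^2$. ∎

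*Proof of Lemma 5.2.* The derivative $\partial\phi_b(s)/\partial b=\ln\max\{1,s/b\}$ is continuous and lies in $[0,\ln(1/b)]$. So $M$ is locally Lipschitz, and hence differentiable almost everywhere.

Fix a point $b<1$ of differentiability. Let agents invest $\mathbf c_b$ and report truthfully and on time, and let $c$ be their total effort. Draw an independent time $\tau$ with density $h$, and put
$$s=a^b_Y(p(\tau)),\qquad\ell=\ln\max\{1,s/b\}.$$
These efforts and score vectors remain feasible for any other parameter $b'$. Thus $M(b')\ge\mathbb E\,\phi_{b'}(s)-c$, with equality at $b'=b$. It follows that $M'(b)=\mathbb E\,\ell$.

By (5), and since $s-\phi_b(s)=b(e^\ell-1-\ell)$,
$$W(\mathbf c_b)\ge\mathbb E\,s-c=M(b)+b\,\mathbb E[e^\ell-1-\ell].$$
The tangent to $e^\ell$ at $\ln(1/\sigma)$ gives $e^\ell\ge(1+\ell+\ln\sigma)/\sigma$. Equivalently,
$$e^\ell-1-\ell\ge\mu\ell+\mu+\frac{\ln\sigma}\sigma.$$
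Taking expectations proves the lemma. ∎

## 6 Comparison with Scaling

The simplest way to meet the budget is to run $\mathrm{MVP}(\beta S)$. By Lemma 4.4 with $b=1$, its subsidy is at most $\beta\ln d$. Since $0\le S-\beta S\le1-\beta$, the proof of Theorem 4.1 gives an equilibrium with loss at most $1-\beta$. This bound cannot be improved.

**Proposition 6.1.** *Fix $0<\beta<\gamma<1$, and let $d\to\infty$ with $n\ge\ln^2d$. On the shortlist instance with $\psi=\gamma g'$, every truthful and timely equilibrium of $\mathrm{MVP}(\beta S)$ has $W^*_{\rm sym}-W\ge1-\gamma-o(1)$.*

*Proof.* Lemma 4.3 with $w=1$, together with (5), gives $v_{k-1}(S)\ge d^{-1/k}v_k(S)$. Hence $k(v_k(S)-v_{k-1}(S))\le v_k(S)\ln d$. By (1) and Lemma 3.3,
$$\mathrm{Pay}\le\beta V\ln d\le\beta\bar g\ln d+1.$$
The second inequality in (2) now gives $(\gamma\Lambda-\beta\ln d)\bar g\le2$, so $\bar g=o(1)$. The first inequality in (2) finishes the proof. ∎

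Thus, to save a small fraction $x$ of the worst-case subsidy, scaling gives up $x$ in welfare. Damping gives up about $x^2/2$, and random damping about $x^2/4$.

Our lower bounds are asymptotic, and our budget is in expectation. We have not determined the exact trade-off for small $d$, for few agents, or for a budget that must hold in every realization.

## A Proof of Proposition 2.1

**Existence.** Let $m(q_1,\dots,q_n)$ be the expectation of $v_K(R)$ when $K$ is a sum of independent Bernoulli variables with means $q_i$. This function is symmetric, multilinear and nondecreasing, and
$$\Phi_R(\mathbf c)=\int_0^\infty m\big(F_{c_1}(t),\dots,F_{c_n}(t)\big)h(t)\,dt-\sum_ic_i.$$
So $\Phi_R$ is continuous, and it is below $\Phi_R(\mathbf 0)$ when $\sum_ic_i>1$. Both the unrestricted and the symmetric maximum are therefore attained.

**Equilibrium.** Suppose all agents other than $i$ report truthfully on arrival, whatever the history. Then $p^{-i}(t)$ does not depend on what $i$ does. Given the arrival times and his coins, $p(t)$ is a function of the signals that have arrived. By properness, truthful and timely reporting maximizes its expected score at every $t$ simultaneously.

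His best utility with effort $c_i$ is thus $\Phi_R(c_i,\mathbf c_{-i})$ plus a term that does not depend on $c_i$. Hence every maximizer of $\Phi_R$ is an equilibrium.

**Symmetric equilibrium.** Let the instance be concave, and let $\mathbf c=(c,\dots,c)$ maximize $\Phi_R$ over symmetric profiles. Suppose one agent gains $\Delta>0$ by switching to $c'$. For small $x>0$, let every agent invest $c_x=c+x(c'-c)$. By concavity,
$$F_{c_x}(t)\ge F_c(t)+x\big(F_{c'}(t)-F_c(t)\big).$$
Since $m$ is nondecreasing, symmetric and multilinear,
$$\Phi_R(c_x,\dots,c_x)\ge\Phi_R(\mathbf c)+nx\Delta-O_n(x^2).$$
For small $x$, this contradicts the choice of $c$.

**Payments.** Condition on the set of agents whose signals have arrived by time $t$, and let $k$ be its size. Each of them earns at expected rate $(v_k(R)-v_{k-1}(R))h(t)$, and the others earn nothing. Summing and integrating gives (1). ∎
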